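# Data Revisions and High-Dimensional Learning in Finance: Sharp Limits for Standardized Random Fourier Features

Claude

*Autonomous unpublished manuscript*

## Abstract

Complex return forecasts are often ridge regressions on $P$ random Fourier features of $K$ predictors, rescaled within a training window of $T$ dates. Fallahgoul (2025) shows that, for a fixed window, the rescaled kernel converges and the forecasts have VC dimension at most $T$. I determine how far these results extend when each entry of the window may be revised by at most $\delta$, with the revision chosen knowing the features. Throughout, $K\ge2$, $T\ge3$, and the features have random phases.

First, root-mean-square scaling with a positive ridge penalty has an exact breakdown radius $\rho_P$. Smaller revisions move the forecast by a bounded amount, and larger ones can move it to any real number. As $P\to\infty$, the radius has order $P^{-1/T}$ for affinely independent windows. For random windows with a density and $T\ge K+2$, it has order $(\log P)^{-(T-1)/(2(T-1-K))}$.

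Second, for affinely independent windows and small $\delta\gg\rho_P$, the revised forecasts have VC dimension $KT\log_2(\delta/\rho_P)+O_p(1)$ on $\mathbb R^K$, at any fixed positive relative margin below $1/K$. For fixed $\delta$ this grows like $K\log_2P$. Without standardization it stays bounded.

## 1 Introduction

Return forecasting now uses models with far more parameters than observations. Kelly, Malamud and Zhou (2024) expand 15 predictors into 12,000 random Fourier features (RFF) and fit them on windows as short as twelve months. Before fitting, each feature is divided by a scale estimated from the same window.

Fallahgoul (2025) analyzes this last step. His Theorem 4.1 shows that the standardized kernel converges, although its limit depends on the window. His Theorem C.1 shows that the ridgeless forecasts have VC dimension at most $T$, whatever the value of $P$. Together, these results suggest that adding features makes the method settle down without adding capacity.

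Both theorems fix the training predictors exactly. Macroeconomic predictors, however, differ across data vintages and cleaning conventions. *How much can the window change before these two conclusions fail?* This paper gives a sharp answer in three parts.

First, I identify the exact radius at which the forecast breaks down, and I determine its size (Theorems 4.1 and 4.2). Under Fallahgoul's affine independence assumption, his convergence theorem holds uniformly over revisions of size $\delta_P$ if and only if $P\delta_P^T\to0$. Once the window is too long to be affinely independent, the radius is governed by Diophantine approximation. For windows with a density, it then decays as a power of $\log P$. Replacing the root mean square by the standard deviation or the range cannot increase the radius.

Second, I compute the capacity beyond this radius up to an additive constant (Theorem 5.1). Capacity is measured by the VC dimension on $\mathbb R^K$ at a small fixed relative margin. Every small fixed neighborhood of a window in general position has capacity $K\log_2P+O(1)$, even with the training returns held fixed. The growth disappears if standardization is removed or if the estimated scales are given a small floor.

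Third, I show that one revision of the predictor history can steer every forecast in a rolling backtest (Theorem 4.3). At Fallahgoul's baseline parameters, a change of at most 0.044 per entry is enough with high probability.

These are worst-case results in exact arithmetic, and the revisions depend on the realized features. They limit the guarantees that can be proved for the method. They do not show that any published backtest was affected by actual revisions.

### 1.1 Literature Review

The paper draws on three lines of research.

The first concerns complexity in return prediction. Nagel (2025), Buncic (2025) and Guo et al. (2026) attribute the findings of Kelly, Malamud and Zhou (2024) to momentum, implementation choices and the historical mean, respectively. Dörsek (2026) studies their infinite-dimensional limit. Unstandardized RFF kernels converge uniformly on compact sets (Rahimi and Recht, 2007; Sriperumbudur and Szabó, 2015). For standardized features, the closest work is Fallahgoul (2025), whose small-ball lemma is refined in Lemma A.3 below. Ghysels, Horan and Moench (2018) document the empirical importance of data revisions for return predictability.

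The second concerns robustness. Batch normalization produces exploding gradients in deep networks (Yang et al., 2019) and increases vulnerability to test-time attacks in experiments (Galloway et al., 2019). Bombari, Kiyani and Mondelli (2023) prove that random feature models are sensitive to their test inputs. The revisions considered here change the training inputs and keep the labels, as in the attacks of Shafahi et al. (2018). The word breakdown comes from robust statistics (Donoho and Huber, 1983), where it refers to the fraction of corrupted observations. I know of no earlier determination of the radius or the capacity studied here.

The third supplies tools. The theorems of Dirichlet and Kronecker, and the measure estimate used for long windows, are classical in Diophantine approximation (Cassels, 1957). I also use the pigeonhole bound for Bohr sets (Tao and Vu, 2006), the block construction for shattering with sparse rules (Littlestone, 1988), and the analyticity argument for full rank (see Holzmüller, 2020). Theorem 4.3 stores information in low-order digits, in the spirit of Piantadosi (2018).

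Section 2 describes the estimator and Section 3 states the assumptions. Sections 4 and 5 present the results, Section 6 calibrates them, and Section 7 concludes. The proofs are in Appendices A and B.

## 2 Standardized Random Fourier Features

Let $X=(x_1,\dots,x_T)$ be a window of predictors in $\mathbb R^K$, and let $y\in\mathbb R^T$ collect the subsequent returns. The features and their training vectors are
$$
z_i(x)=\sqrt2\cos(\omega_i^\top x+b_i),\qquad \zeta_i(X)=(z_i(x_1),\dots,z_i(x_T))^\top .
$$
A scale rule $s$ gives $\hat\sigma_i=s(\zeta_i(X))$. Fallahgoul's convergence theorem uses the root mean square (RMS), $s(u)=|u|/\sqrt T$, where $|\cdot|$ is the Euclidean norm. The standardized kernel and its Gram matrix are
$$
k_X(x,x')=\frac1P\sum_{i=1}^P\frac{z_i(x)z_i(x')}{\hat\sigma_i^2},\qquad G_X=\frac1P\sum_{i=1}^P\frac{\zeta_i\zeta_i^\top}{\hat\sigma_i^2}.
$$
With ridge penalty $\lambda\ge0$, the forecast is
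$$
f_X(x)=\sum_{i=1}^Pw_iz_i(x),\qquad w_i=\alpha^\top V_i,\quad V_i=\frac{\zeta_i}{P\hat\sigma_i^2},\quad \alpha=(G_X+\lambda I)^{-1}y. \tag{1}
$$
A window is *admissible* if every $\hat\sigma_i$ is positive and $G_X+\lambda I$ is invertible. Suprema of kernels and forecasts are taken over admissible windows.

### 2.1 An Illustrative Example

Suppose one feature is $\sqrt2$ times the cosine of the first predictor. Let that predictor take the training values $\pi/2-\tau$, $3\pi/2+\tau$ and $5\pi/2-\tau$. The feature equals $\sqrt2\sin\tau$ on all three dates, so its RMS-standardized training vector is $\pm(1,1,1)$. Its contribution to the Gram matrix does not depend on $\tau$.

At a query whose first predictor is zero, the feature contributes
$$
\frac{\alpha_1+\alpha_2+\alpha_3}{P\sin\tau}
$$
to the forecast. Unless the numerator tends to zero, this has a pole at $\tau=0$. The ridge penalty cannot remove the pole, because it acts after the feature has been rescaled.

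## 3 Setup and Assumptions

**Assumption 3.1 (Features and Data).** $K\ge2$, $T\ge3$, $P>T$ and $y\ne0$. The variables $\omega_i\sim\mathcal N(0,\gamma^2I_K)$ and $b_i\sim\mathrm{Uniform}[0,2\pi]$ are independent. The window consists of distinct points and is fixed, or, where stated, random and independent of the features.

No model for returns is needed.

**Assumption 3.2 (Scale Rule).** The function $s:\mathbb R^T\to[0,\infty)$ is continuous, satisfies $s(cu)=cs(u)$ for $c>0$, and is positive on nonconstant vectors.

This covers the RMS, the sample standard deviation, the range and the maximum absolute value.

**Assumption 3.3 (General Position).** The first $n=\min\{T,K+1\}$ points of the window are affinely independent.

For $T\le K+1$ this is Fallahgoul's Assumption 3.4. It also allows longer windows. Assumptions 3.1 and 3.2 are in force throughout, and Assumption 3.3 is used only where stated.

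Let $\mathcal B(\delta)$ be the set of windows that differ from $X$ by at most $\delta$ in every entry. Define the phase residual $e_{it}\in(-\pi/2,\pi/2]$ by
$$
\omega_i^\top x_t+b_i\equiv\pi/2+e_{it}\pmod\pi .
$$
Then $|z_i(x_t)|=\sqrt2\,|\sin e_{it}|$, so
$$
\tfrac{2\sqrt2}{\pi}|e_{it}|\le|z_i(x_t)|\le\sqrt2\,|e_{it}|. \tag{2}
$$
Put
$$
d_i=\frac{\max_t|e_{it}|}{\|\omega_i\|_1},\qquad \rho_P=\min_{i\le P}d_i\le\frac{\pi}{2\max_i\|\omega_i\|_1}. \tag{3}
$$
Thus $d_i$ is the size of the smallest revision that makes feature $i$ vanish on the whole window.

## 4 Breakdown under Data Revisions

**Theorem 4.1 (Exact Breakdown Radius).** Fix a query $x$. The following statements hold almost surely.

(a) Use RMS scaling and let $\delta<\rho_P$. Put
$$
\kappa=\frac{\pi\sqrt T}{2}\,\frac{\delta}{\rho_P-\delta},\qquad \Lambda=\lambda+(\lambda_{\min}(G_X)-T\kappa)_+,\qquad M_j=\frac1P\sum_i\hat\sigma_i(X)^{-j}.
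$$
If $\Lambda>0$, then every $X'\in\mathcal B(\delta)$ is admissible, and
$$
\|f_{X'}-f_X\|_\infty\le\kappa\sqrt{2T}\,M_1|y|\,\frac{\Lambda+T}{\Lambda^2},\qquad \|k_{X'}-k_X\|_\infty\le2\kappa(2+\kappa)M_2 .
$$

(b) For every scale rule, every $\lambda\ge0$ and every $\delta>\rho_P$,
$$
\{f_{X'}(x):X'\in\mathcal B(\delta)\text{ admissible}\}=\mathbb R,\qquad \sup_{X'\in\mathcal B(\delta)}k_{X'}(x,x)=\infty .
$$

The proof of (a) bounds the relative change in each training vector. The proof of (b) reproduces the pole of Section 2.1 and shows that the other features cannot cancel it.

When $\lambda>0$, part (a) applies to every $\delta<\rho_P$. Hence $\rho_P$ is exactly the breakdown radius of RMS scaling, and no rule in Assumption 3.2 has a larger one. The radius does not depend on the size of the penalty.

**Theorem 4.2 (Size of the Radius).**

(a) *Finite samples.* Let $x_t=\Phi x_{t-1}+u_t$, where each $u_t\sim\mathcal N(0,\Sigma_u)$ is independent of the past and the process is independent of the features. Suppose $\gamma^2K\lambda_{\min}(\Sigma_u)\ge1$ and $P\le e^K$. With probability at least $1-2e^{-K}-2^{1-T}$,
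$$
\frac1{90}\,\frac{P^{-1/T}}{\gamma K}\le\rho_P\le321\,\frac{P^{-1/T}}{\gamma K}.
$$

(b) *Short windows.* Fix an affinely independent window, so that $T\le K+1$. There is $c_X\in(0,\infty)$, given in (8), such that for every $u\ge0$,
$$
\lim_{P\to\infty}\mathbb P(P^{1/T}\rho_P>u)=\exp(-c_Xu^T).
$$

(c) *Long windows.* Fix $T\ge K+2$, and let $X$ have a Lebesgue density and be independent of the features. As $P\to\infty$, both
$$
\rho_P\,(\log P)^{\frac{T-1}{2(T-1-K)}}
$$
and its reciprocal are bounded in probability.

A feature has $K+1$ parameters, and vanishing on the window imposes $T$ conditions. In (b) these conditions can be met exactly, and the question is how close the best of $P$ draws comes. In (c) they can only be met approximately. The best approximation is limited by the largest available frequencies, which have order $\sqrt{\log P}$.

Let $k_X^*$ denote the limit of $k_X$ as $P\to\infty$.

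**Corollary 4.1 (Exact Range of Uniform Convergence).** Fix an affinely independent window, a query $x$ and $\lambda\ge0$, and use RMS scaling. For deterministic $\delta_P$, each of
$$
\sup_{X'\in\mathcal B(\delta_P)}|k_{X'}(x,x)-k^*_X(x,x)|,\qquad \sup_{X'\in\mathcal B(\delta_P)}|f_{X'}(x)-f_X(x)|
$$
tends to zero in probability if and only if $P\delta_P^T\to0$.

In a backtest, each observation is used once as a query and then in $T$ overlapping windows. The overlap gives no protection.

**Theorem 4.3 (Rolling Backtests).** Fix any history $x_1,\dots,x_N$ with $N>T$. For $T<t\le N$, fit (1) on $(x_{t-T},\dots,x_{t-1})$ with a nonzero return vector $y^{(t)}$, and evaluate the forecast at $x_t$. Almost surely, the following holds for every scale rule, every $\lambda\ge0$ and every $\delta>\pi/(2\max_i\|\omega_i\|_1)$.

Given any real targets $g_{T+1},\dots,g_N$ and any $\eta>0$, there is one revision of the history, of at most $\delta$ per entry, after which all windows are admissible and every forecast is within $\eta$ of its target. The returns are unchanged.

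The proof moves the history close to the zeros of one feature. The ratios of that feature's small values then set the forecasts one date at a time.

## 5 Effective Complexity under Data Revisions

Let $\mathcal F(\delta)$ be the class of nonzero forecast functions obtained from admissible windows in $\mathcal B(\delta)$ and nonzero return vectors. Fallahgoul's bound says that the signs of $\mathcal F(0)$ have VC dimension at most $T$.

To exclude sign changes of negligible size, I use a margin. Let $\mathrm{VC}_\varepsilon(\mathcal F)$ be the largest $m$ for which there are $q_1,\dots,q_m\in\mathbb R^K$ with the following property: for every $a\in\{\pm1\}^m$, some $f\in\mathcal F$ satisfies
$$
a_jf(q_j)\ge\varepsilon\|f\|_\infty\quad\text{for all }j.
$$
The ordinary VC dimension is at least $\mathrm{VC}_\varepsilon$.

**Theorem 5.1 (Sharp Effective Complexity).** Fix a window satisfying Assumption 3.3, a penalty $\lambda\ge0$ and a margin $0<\varepsilon<1/K$. Use RMS scaling. There is $\delta_0>0$ such that each statement below holds with probability tending to one as $P\to\infty$. The $O(1)$ terms are bounded by constants independent of $P$.

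(a) If $T\le K+1$, and $\delta=\delta_P\le\delta_0$ is deterministic with $P\delta^T\to\infty$, then
$$
\mathrm{VC}_\varepsilon(\mathcal F(\delta))=K\log_2(P\delta^T)+O(1).
$$

(b) For any $T$ and any fixed $\delta\in(0,\delta_0]$,
$$
\mathrm{VC}_\varepsilon(\mathcal F(\delta))=K\log_2P+O(1).
$$

(c) Suppose $\hat\sigma_i$ is replaced by $1$, or by $\max\{\hat\sigma_i,\nu_P\}$ with $\nu_P\to0$ and $P\nu_P\to\infty$. Then $\mathrm{VC}_\varepsilon(\mathcal F(\delta_0))=O(1)$.

The lower bounds in (a) and (b) also hold for every scale rule and with any one return vector $y\ne0$ held fixed.

For the lower bound, a revision makes $K$ chosen features vanish at once, and the forecast approaches a multiple of their sum. The regression thus selects features through its scales. For the upper bound, every revised forecast is close to the sum of a regular part and a part involving boundedly many features. The number of possible supports of the second part matches the lower bound.

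By Theorem 4.2(b), part (a) can be written as
$$
\mathrm{VC}_\varepsilon(\mathcal F(\delta))=KT\log_2(\delta/\rho_P)+O_p(1).
$$
Each of the $KT$ entries of the window therefore counts as a parameter measured to resolution $\rho_P$. In particular, no VC bound in terms of $T$ and $K$ alone can hold on a neighborhood of the window.

The sharp formulas require a margin and allow queries anywhere in $\mathbb R^K$. If queries are confined to a ball, the capacity still tends to infinity for every fixed $\delta>0$ (Appendix B.3), but I do not determine its rate.

## 6 Quantitative Calibration

Take Fallahgoul's baseline values $K=15$, $\gamma=2$ and $P=12{,}000$. His simulated innovations have unit variances and $\lambda_{\min}(\Sigma_u)=0.9$, so Theorem 4.2(a) applies. Its constants are crude, and (3) gives a better numerical bound.

Write $\omega=2g$, where $g$ is standard normal with coordinate average $\bar g$. The average is independent of the deviations $g_k-\bar g$. Šidák's (1967) inequality states that a centered Gaussian vector $Y$ satisfies $\mathbb P(\max_k|Y_k|\le a)\ge\prod_k\mathbb P(|Y_k|\le a)$. By symmetry over the orthants,
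$$
\begin{aligned}
\mathbb P(\|\omega\|_1\ge36)&\ge2^{15}\,\mathbb P(\bar g\ge1.2)\,\mathbb P\big(\max_k|g_k-\bar g|\le1.2\big)\\
&\ge2^{15}(1.6\times10^{-6})(0.78)^{15}>1.25\times10^{-3}.
\end{aligned}
$$
Hence, with probability at least $1-e^{-15}$, the right side of (3) is at most $\pi/72<0.044$.

Revisions of 4.4% of one monthly innovation standard deviation can therefore produce any single forecast, whether $T$ is 12, 60 or 120. They can also bring a whole backtest arbitrarily close to the realized returns. That second construction uses future returns and may need very high numerical precision.

Theorem 5.1(c) suggests a safeguard, similar to the constant added to the variance in batch normalization (Ioffe and Szegedy, 2015). The floor $\nu_P=P^{-1/2}$ removes the growth in capacity. By (2) and Lemma A.3(i), it binds at the observed window with probability only $O(P^{1-n/2})$.

## 7 Conclusion

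For affinely independent windows, the convergence of the standardized kernel extends to revisions of size $o(P^{-1/T})$ and no further. Above the breakdown radius, the forecast can take any value. Its capacity at a small margin then increases by $KT$, up to a bounded error, with each doubling of the permitted small revision. Adding features shrinks the radius, so the effective complexity of standardized RFF regression does depend on $P$ once the training predictors are allowed to vary.

## Appendix A. Technical Proofs for Section 4

The positive constants $c$ and $C$ may change from line to line and never depend on $P$. The supporting lemmas are in Section A.5.

### A.1 Proof of Theorem 4.1

**Part (a).** Write $u=\zeta_i(X)$, $u'=\zeta_i(X')$, $\phi=\max_t|e_{it}|$ and $\eta=\delta/\rho_P$. Each phase of feature $i$ moves by at most $\delta\|\omega_i\|_1\le\eta\phi$. Using (2),
$$
|u'-u|\le\sqrt{2T}\,\eta\phi,\qquad |u'|\ge\tfrac{2\sqrt2}{\pi}(1-\eta)\phi>0 .
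$$
Thus $|u'-u|\le\kappa|u'|$, which gives
$$
\left|\frac{u'}{|u'|^2}-\frac u{|u|^2}\right|=\frac{|u'-u|}{|u||u'|}\le\frac\kappa{|u|},\qquad
\left\|\frac{u'u'^\top}{|u'|^2}-\frac{uu^\top}{|u|^2}\right\|_{\rm op}\le\kappa . \tag{4}
$$
The operator norm here equals the sine of the angle between $u$ and $u'$.

Summing over $i$ gives $\sum_i|V_i|=\sqrt TM_1$, $\sum_i|V_i'-V_i|\le\kappa\sqrt TM_1$ and $\|G_{X'}-G_X\|_{\rm op}\le T\kappa$. Both regularized Gram matrices therefore have smallest eigenvalue at least $\Lambda$. It follows that $|\alpha'|\le|y|/\Lambda$ and $|\alpha'-\alpha|\le T\kappa|y|/\Lambda^2$. The forecast bound now follows from
$$
\|f_{X'}-f_X\|_\infty\le\sqrt2\Big(|\alpha'|\sum_i|V_i'-V_i|+|\alpha'-\alpha|\sum_i|V_i|\Big).
$$
The kernel bound follows from $|z_i|\le\sqrt2$ and $\big||u|^2/|u'|^2-1\big|\le\kappa(2+\kappa)$.

**Part (b).** It suffices to treat each index $i$ and rational $\delta$ on the event $\{d_i<\delta\}$. Put
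$$
x_t^*=x_t-\frac{e_{it}}{\|\omega_i\|_1}\operatorname{sign}(\omega_i)+th\,(-\omega_{i2},\omega_{i1},0,\dots,0)^\top . \tag{5}
$$
Here $h$ is the first of $1,\frac12,\frac13,\dots$ for which the points are distinct and $X^*$ is interior to $\mathcal B(\delta)$. Such an $h$ exists, because a given pair of points coincides for at most one $h$.

Feature $i$ vanishes on $X^*$, and $X^*$ depends on no other feature. By Lemma A.1, Lemma A.2 applies almost surely with $S=\{i\}$. Also $z_i(x)\ne0$ almost surely.

Choose a nonconstant $v$ with $v^\top H(0)^{-1}y>0$. Along $u=\pm\tau v$ with $\tau\downarrow0$, formula (7) gives $w_i\to\pm\infty$, while the other weights stay bounded. The forecast at $x$ is therefore unbounded in both directions. It is continuous on the nonconstant vectors of a small ball about zero, and that set is connected because $T\ge3$. Hence it takes every real value. Finally, $k_{X(u)}(x,x)\ge z_i(x)^2/(Ps(u)^2)\to\infty$. ∎

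### A.2 Proof of Theorem 4.2

Let $A$ have rows $(x_t-x_T)^\top$ for $t<T$. Given the window, $e_{iT}$ is uniform and independent of $\omega_i$, and $e_{it}\equiv e_{iT}+(A\omega_i)_t\pmod\pi$.

**Part (a).** Gaussian concentration gives $\mathbb P(\|\omega\|_1>3\gamma K)\le e^{-2K}$. Bounding the Gaussian density by its maximum gives
$$
\mathbb P(\|\omega\|_1<\gamma K/17)\le\frac{(2K/17)^K}{K!\,(2\pi)^{K/2}}\le\Big(\frac{2e}{17\sqrt{2\pi}}\Big)^K\le e^{-2K}.
$$
So, outside an event of probability $2e^{-K}$, every $\|\omega_i\|_1$ lies in $[\gamma K/17,3\gamma K]$. It remains to bound $\phi_*=\min_i\max_t|e_{it}|$.

*Lower bound.* Fix a feature whose norm is in this range. Given the past, its phase at date $t$ is Gaussian with variance at least $\lambda_{\min}(\Sigma_u)\|\omega\|_1^2/K\ge17^{-2}$. A unimodal density $g$ satisfies $\sum_kg(\theta+k\pi)\le1/\pi+\sup g$. Hence $|e_t|\le a$ has conditional probability at most $15a$.

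Take $a=P^{-1/T}/30$. Multiplying over dates and summing over features shows that $\phi_*>a$, outside a further event of probability $2^{-T}$.

*Upper bound.* Condition on the window and put $m=\lfloor P^{1/T}/2\rfloor$. If $m=0$, then $\phi_*\le\pi/2\le6\pi P^{-1/T}$.

Otherwise, write $\omega=\omega'-\omega''$ with independent $\mathcal N(0,\gamma^2I/2)$ terms. Split $(\mathbb R/\pi\mathbb Z)^{T-1}$ into $m^{T-1}$ equal cubes. By Cauchy–Schwarz, $A\omega'$ and $A\omega''$ fall in the same cube with probability at least $m^{-(T-1)}$. Independently, $|e_T|\le\pi/(2m)$ with probability $1/m$. When both events occur,
$$
\max_t|e_t|\le\frac{3\pi}{2m}\le6\pi P^{-1/T}.
$$
All $P$ features fail with probability at most $\exp(-Pm^{-T})\le\exp(-2^T)\le2^{-T}$. Since $17\cdot6\pi<321$, part (a) follows.

**Part (b).** The $d_i$ are independent and identically distributed. By Lemma A.3(ii),
$$
\mathbb P(\rho_P>uP^{-1/T})=\Big(1-\frac{c_Xu^T+o(1)}P\Big)^P\longrightarrow e^{-c_Xu^T}.
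$$

**Part (c).** Put $\ell=T-1-K\ge1$. Let $A_1$ be the first $K$ rows of $A$, let $A_2$ be the remaining rows, and put $\Theta=A_2A_1^{-1}$. Discarding an event of arbitrarily small probability, we may restrict $A$ to a compact set $\mathcal A$ on which $A_1$ is invertible. Constants may depend on $\mathcal A$. Since $A$ has a density, sets of small Lebesgue measure have uniformly small probability.

*Step 1: A measure estimate.* Let $E(Q,r)$ be the set of $A\in\mathcal A$ for which some $q\in\mathbb Z^K$ satisfies
$$
0<\|q\|_\infty\le Q,\qquad \operatorname{dist}_\infty(\Theta q,\mathbb Z^\ell)\le r .
$$
For fixed $A_1$ and $q\ne0$ we have $|A_1^{-1}q|\ge c$. The second condition then confines each of the $\ell$ bounded rows of $A_2$ to a set of measure at most $Cr$. Summing over $q$,
$$
\operatorname{Leb}E(Q,r)\le CQ^Kr^\ell . \tag{6}
$$

*Step 2: Lower bound.* Let $Q=\sqrt{\log P}$. With probability tending to one, $\max_i\|\omega_i\|_1\le CQ$. If $d_i\le\delta$, there are integer vectors $q$ and $p$ with
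$$
\|A_1\omega_i-\pi q\|_\infty\le2\delta\|\omega_i\|_1,\qquad \|A_2\omega_i-\pi p\|_\infty\le2\delta\|\omega_i\|_1 .
$$
For small $\delta$, the first inequality forces $0<\|q\|_\infty\le CQ$. Together, the two inequalities give $\|\Theta q-p\|_\infty\le C\delta Q$. Thus $A\in E(CQ,C\delta Q)$.

For $\delta=hQ^{-(K+\ell)/\ell}$, this set has measure at most $Ch^\ell$ by (6). Taking $h$ small proves the lower bound.

*Step 3: Upper bound.* Now let $Q=c_1\sqrt{\log P}$ and $r=Q^{-K/\ell}$. Dirichlet's theorem says that, for every real $\ell\times K$ matrix $\Theta$ and every $Q>1$, some $q\in\mathbb Z^K$ has $0<\|q\|_\infty\le Q$ and $\operatorname{dist}_\infty(\Theta q,\mathbb Z^\ell)\le Q^{-K/\ell}$. Outside $E(hQ,r)$, which has measure at most $Ch^K$, this $q$ also satisfies $\|q\|_\infty>hQ$.

Put $\omega_0=\pi A_1^{-1}q$. Then $chQ\le|\omega_0|\le CQ$, and $A\omega_0$ is within $\pi r$ of $\pi\mathbb Z^{T-1}$ in each coordinate. Choose $c_1$ so that $|\omega_0|+1\le\gamma\sqrt{\log P}$ for large $P$. Given the window, the event
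$$
\{|\omega-\omega_0|\le r,\ |e_T|\le r\}
$$
then has probability at least $cP^{-1/2}r^{K+1}$. Some feature satisfies it with probability tending to one. That feature has $\max_t|e_t|\le Cr$, so
$$
\rho_P\le\frac{Cr}{hQ}=Ch^{-1}Q^{-(K+\ell)/\ell}.
$$
Since $K+\ell=T-1$, the proof is complete. ∎

### A.3 Proof of Corollary 4.1

By (2) and Lemma A.3(i), $\mathbb P(\hat\sigma_i\le u)\le Cu^T$. Since $T\ge3$, it follows that $\mathbb E\hat\sigma_i^{-2}<\infty$. So $M_1$, $M_2$, $k_X(x,x)$ and $G_X$ converge almost surely to finite limits. The limit of $G_X$ is positive definite, because $v^\top\zeta_i\neq0$ almost surely for each $v\ne0$ (see the proof of Lemma A.1).

If $P\delta_P^T\to0$, then $\delta_P/\rho_P\to0$ in probability by Theorem 4.2(b). Theorem 4.1(a) then gives both conclusions. Otherwise, $\mathbb P(\rho_P<\delta_P)$ stays bounded away from zero along a subsequence. On that event, both suprema are infinite by Theorem 4.1(b). ∎

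### A.4 Proof of Theorem 4.3

Fix $i$ and a rational $\delta$, and work on the event $\delta>\pi/(2\|\omega_i\|_1)$. Apply construction (5) to all $N$ dates. By Lemma A.1, Lemma A.2 applies almost surely to every window of the resulting history, with $S=\{i\}$.

The map in Lemma A.2 acts on each date separately. Given $v\in\mathbb R^N$ and small $\tau>0$, we can therefore revise the history within the permitted size so that $z_i(x_t')=\tau v_t$ for all $t$.

Write $v^{(t)}=(v_{t-T},\dots,v_{t-1})^\top$. Let $H_t$ be the matrix $H(0)$ for that window, and put $a_t=H_t^{-1}y^{(t)}\ne0$. If $v^{(t)}$ is nonconstant, then as $\tau\downarrow0$ the forecast at date $t$ tends to
$$
\psi_t(v^{(t)})+v_t\,\frac{a_t^\top v^{(t)}}{Ps(v^{(t)})^2+v^{(t)\top}H_t^{-1}v^{(t)}} .
$$
The second term comes from (7). The first is the limiting contribution of the other features. It depends on $v$ only through $v^{(t)}$, because $x_t'\to x_t^*$ and
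$$
\alpha\to\Big(H_t+\frac{v^{(t)}v^{(t)\top}}{Ps(v^{(t)})^2}\Big)^{-1}y^{(t)} .
$$

Choose $v_1,\dots,v_N$ in order, subject to three requirements on $v_j$:

1. It differs from all earlier entries.
2. Whenever $v_j$ is the last variable with a nonzero coefficient in a form $a_t^\top v^{(t)}$, that form is nonzero.
3. If $j>T$, the limiting forecast at date $j$ is within $\eta/2$ of $g_j$.

The first two requirements exclude finitely many values. The third allows a nonempty open interval, since requirement 2 at an earlier step made the coefficient of $v_j$ nonzero. So the choice is always possible. Taking $\tau$ small finishes the proof. ∎

### A.5 Supporting Lemmas

**Lemma A.1 (Nondegeneracy).** Let $S$ be a fixed index set with $P-|S|\ge T$. Let $X^*$ be a window of distinct points determined by the features in $S$, on an event determined by those features. Almost surely on this event, the vectors $\zeta_l(X^*)$, $l\notin S$, are all nonconstant and span $\mathbb R^T$.

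*Proof.* Condition on the features in $S$. For $v\ne0$, the function $(\omega,b)\mapsto v^\top\zeta(X^*)$ is real analytic. Its second moment is the quadratic form in $v$ of the Gaussian kernel matrix, which is positive definite for distinct points. The function is therefore not identically zero, and its zero set has probability zero.

Thus each $\zeta_l(X^*)$ almost surely avoids any given proper subspace. Apply this to the constant vectors, and then successively to the span of the preceding vectors. ∎

**Lemma A.2 (Isolating Features).** Suppose the frequencies $\omega_i$, $i\in S$, are linearly independent, and these features vanish on $X^*$. Suppose the remaining vectors $\zeta_l(X^*)$ are nonconstant and span $\mathbb R^T$.

Near $0\in\mathbb R^T$ there is a continuous map $u\mapsto X(u)$ with $X(0)=X^*$ and $\zeta_i(X(u))=u$ for all $i\in S$. Its $t$th point depends only on $u_t$. For small nonconstant $u$, the window $X(u)$ is admissible, the weights outside $S$ are uniformly bounded, and
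$$
w_i=\frac{u^\top H(u)^{-1}y}{Ps(u)^2+|S|\,u^\top H(u)^{-1}u}\qquad(i\in S). \tag{7}
$$
Here $H(u)=\lambda I+P^{-1}\sum_{l\notin S}\zeta_l\zeta_l^\top/s(\zeta_l)^2$, evaluated at $X(u)$, is continuous and positive definite near zero.

*Proof.* By linear independence, the phases of the features in $S$ at a given date can be shifted by any prescribed amounts through a linear shift of $x_t^*$. The cosine has a continuous local inverse at each of its zeros. These two facts define $X(u)$.

The assertions about $H$ follow from the hypotheses and the continuity of $s$. We have
$$
G_{X(u)}+\lambda I=H(u)+\frac{|S|\,uu^\top}{Ps(u)^2}\succeq H(u).
$$
So $\alpha$ is bounded, and hence so are the weights outside $S$. The Sherman–Morrison formula, applied to $w_i=u^\top\alpha/(Ps(u)^2)$, gives (7). ∎

**Lemma A.3 (Small Balls).** Let $x_1,\dots,x_n$ be affinely independent, with $n\ge2$. For one feature, let $e\in\mathbb R^n$ collect the residuals and put $d=\|e\|_\infty/\|\omega\|_1$.

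(i) $\mathbb P\big(\|e\|_\infty\le u(1+\|\omega\|_1)\big)\le Cu^n$ for all $u>0$. The constant is uniform on compact sets of affinely independent configurations.

(ii) $\delta^{-n}\mathbb P(d\le\delta)\to c_X\in(0,\infty)$ as $\delta\downarrow0$.

(iii) For every nonempty open cone $\mathcal C$, $\liminf_{\delta\downarrow0}\delta^{-n}\mathbb P(d\le\delta,\ \omega\in\mathcal C)>0$.

*Proof.* Let $A$ have rows $(x_t-x_n)^\top$ for $t<n$. It has full row rank, so $A\omega$ has a Gaussian density $g$. Write $\omega=A^+A\omega+\omega^\perp$, where $A^+$ is the pseudoinverse and $\omega^\perp\in\ker A$ is independent of $A\omega$.

Put $(De)_t=e_t-e_n$. Then $A\omega=\pi p+De$ for a unique $p\in\mathbb Z^{n-1}$. Since $e_n$ is uniform and independent of $\omega$, the pair $(p,e)$ has density $\pi^{-1}g(\pi p+De)$ on $\mathbb Z^{n-1}\times(-\pi/2,\pi/2]^n$. It is independent of $\omega^\perp$.

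With $\omega^{(p)}=\pi A^+p+\omega^\perp$, we have $\omega=\omega^{(p)}+A^+De$. Because $e$ is bounded,
$$
1+\|\omega\|_1\le C(1+\|\omega^{(p)}\|_1),\qquad g(\pi p+De)\le C\exp(-c|p|^2).
$$
The probability in (i) is therefore at most
$$
Cu^n\sum_p\exp(-c|p|^2)\,\mathbb E(1+\|\omega^{(p)}\|_1)^n\le Cu^n.
$$
The constants depend on the points only through bounds on the singular values of $A$, which gives the stated uniformity.

For (ii), substitute $e=\delta v$. The event becomes $\|v\|_\infty\le\|\omega^{(p)}+\delta A^+Dv\|_1$. The same bounds justify dominated convergence, which gives
$$
c_X=\frac{2^n}{\pi}\sum_{p\in\mathbb Z^{n-1}}g(\pi p)\,\mathbb E\|\omega^{(p)}\|_1^n\in(0,\infty). \tag{8}
$$

For (iii), Fatou's lemma bounds the lower limit below by (8) with the indicator of $\{\omega^{(p)}\in\mathcal C\}$ inside the expectation. Every point of $\mathbb R^K$ lies within a bounded distance of some set $\pi A^+p+\ker A$. The cone contains arbitrarily large balls, so it meets one of these sets away from the origin. Since $\omega^\perp$ has full support on $\ker A$, the corresponding term is positive. ∎

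## Appendix B. Technical Proofs for Section 5

Recall that $n=\min\{T,K+1\}\ge3$. Choose $\delta_0\le1$ so that every window in $\mathcal B(\delta_0)$ has distinct points, of which the first $n$ are affinely independent. Parts (a) and (b) of Theorem 5.1 both assert that
$$
\mathrm{VC}_\varepsilon(\mathcal F(\delta))=K\log_2(P\delta^n)+O(1),
$$
where in (b) the constants may depend on the fixed $\delta$.

Kronecker's theorem says that if $a_1,\dots,a_m$ are linearly independent over $\mathbb Q$, then $\{(ta_j\bmod2\pi)_j:t\ge t_0\}$ is dense in the torus for every $t_0$. The first coordinates of the $\omega_i$ are almost surely independent over $\mathbb Q$. Consequently,
$$
\{(z_i(x)/\sqrt2)_{i\le P}:x\in\mathbb R^K\}\text{ is dense in }[-1,1]^P,\qquad \Big\|\sum_iw_iz_i\Big\|_\infty=\sqrt2\,\|w\|_1 . \tag{9}
$$

### B.1 Lower Bound in Theorem 5.1

**Step 1: Groups of features.** For $j=1,\dots,K$, let
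$$
\Gamma_j=\{i:\ d_i\le\delta/4,\ |\omega_{ij}|>\tfrac34\|\omega_i\|_1\}.
$$
These sets are disjoint. In case (a), Lemma A.3(iii) and monotonicity in $\delta$ give $\mathbb P(i\in\Gamma_j)\ge c\delta^n$. In case (b), this probability is a positive constant, because $\|\omega_i\|_1\ge2\pi/\delta$ implies $d_i\le\delta/4$.

So, with probability tending to one, every group has at least $2^L$ members, where $L=\lfloor\log_2(cP\delta^n)\rfloor$. Keep $2^L$ members of each group and label them by the strings in $\{\pm1\}^L$.

**Step 2: Selecting one feature from each group.** Take any $S=\{i_1,\dots,i_K\}$ with $i_j\in\Gamma_j$. Let $\Omega$ have rows $\omega_{i_j}^\top/\|\omega_{i_j}\|_1$. In each row, the absolute diagonal entry exceeds the sum of the other absolute entries by more than $1/2$. Hence $\|\Omega v\|_\infty\ge\|v\|_\infty/2$ for all $v$. Define
$$
x_t^*=x_t-\Omega^{-1}\big(e_{i_jt}/\|\omega_{i_j}\|_1\big)_{j\le K}.
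$$
Then $X^*\in\mathcal B(\delta/2)$, all features in $S$ vanish on $X^*$, and $X^*$ depends only on those features. There are finitely many index tuples, so Lemmas A.1 and A.2 apply almost surely to all such $S$ at once.

Fix any $y\ne0$ and any scale rule. Take $u=\tau v$, where $v$ is nonconstant and $v^\top H(0)^{-1}y>0$. By (7), the $K$ weights in $S$ are equal and tend to $+\infty$ as $\tau\downarrow0$. The other weights stay bounded. By (9),
$$
\frac{f_{X(\tau v)}}{\|f_{X(\tau v)}\|_\infty}\longrightarrow\frac1{K\sqrt2}\sum_{i\in S}z_i\quad\text{uniformly on }\mathbb R^K. \tag{10}
$$

**Step 3: Shattering.** For $j\le K$ and $l\le L$, define a vector in $[-1,1]^P$ as follows. Its $i$th coordinate is the $l$th sign in the label of $i$ if $i$ is a retained member of $\Gamma_j$, and zero otherwise. By (9), there is a point $q_{jl}$ at which $(z_i/\sqrt2)_i$ is within $(1/K-\varepsilon)/2$ of this vector in every coordinate.

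Given signs $(a_{jl})$, let $i_j$ be the member of $\Gamma_j$ labeled $(a_{j1},\dots,a_{jL})$. At $q_{jl}$, the limit in (10) is within $(1/K-\varepsilon)/2$ of $a_{jl}/K$. For small $\tau$, the forecast therefore realizes all these signs with margin $\varepsilon$. Hence
$$
\mathrm{VC}_\varepsilon(\mathcal F(\delta))\ge KL=K\log_2(P\delta^n)-O(1).\qquad∎
$$

### B.2 Upper Bounds in Theorem 5.1

For $X'\in\mathcal B(\delta_0)$, put
$$
R_i(X')=\frac{\max_{t\le n}|e_{it}(X')|}{1+\|\omega_i\|_1}.
$$
This function involves only the $nK$ entries of the first $n$ points and is 1-Lipschitz in the maximum norm. By (2) and Lemma A.3(i), uniformly in $X'$,
$$
|\zeta_i(X')|\ge c(1+\|\omega_i\|_1)R_i(X'),\qquad |V_i(X')|\le\frac{C}{PR_i(X')},\qquad \mathbb P(R_i(X')\le u)\le Cu^n. \tag{11}
$$
Set $u_0=P^{-1/2}$, so that $Pu_0^n\le u_0$. The bounds derived in Steps 1–3 hold with probability tending to one.

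**Step 1: Few features are small at any window.** Let
$$
J(u)=\sup_{X'\in\mathcal B(\delta_0)}\#\{i:R_i(X')\le u\}.
$$
For $u\le1$, take a $u$-net of the relevant $nK$ entries with at most $Cu^{-nK}$ points. Then $J(u)$ is at most the largest value of $\#\{i:R_i\le2u\}$ on the net. Each of these counts is binomial with mean at most $CPu^n$.

A binomial variable exceeds $a$ with probability at most $2^{-a}$ when $a$ is at least six times its mean. A union bound therefore gives
$$
J(u)\le C(Pu^n+\log P)\quad\text{for all dyadic }u\in[u_0,1].
$$
Moreover,
$$
\mathbb P(J(u_0)>nK)\le Cu_0^{-nK}(Pu_0^n)^{nK+1}\le Cu_0\to0.
$$
Thus the *exceptional set* $S(X')=\{i:R_i(X')\le u_0\}$ has at most $nK$ elements for every $X'$.

Summing over dyadic shells gives, for each fixed dyadic $\tau\le1/2$ and uniformly in $X'$,
$$
\sum_{i:\,u_0<R_i(X')\le\tau}|V_i(X')|+\frac{J(\tau)}{P\tau}\le C\big(\tau^{n-1}+P^{-1/2}\log P\big). \tag{12}
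$$

**Step 2: Counting exceptional sets.** I claim that $S(X')$ takes at most $C(P\delta^n)^K$ values as $X'$ ranges over $\mathcal B(\delta)$.

Since $P\delta^n\to\infty$, eventually $\delta\ge u_0$. Every such set is then contained in $\{i:R_i(X)\le2\delta\}$. By (11) and the binomial bound, this set has at most $CP\delta^n$ elements. The claim follows for exceptional sets of size at most $K$.

An exceptional set of size $m$, with $K<m\le nK$, is contained in $\{i:R_i\le2u_0\}$ at some point of a $u_0$-net of the relevant entries of $\mathcal B(\delta)$. The expected number of $m$-element sets with this property is at most
$$
C(\delta/u_0)^{nK}(Pu_0^n)^m=C(P\delta^n)^K(Pu_0^n)^{m-K}=o\big((P\delta^n)^K\big).
$$
Markov's inequality proves the claim.

**Step 3: Approximation by small subspaces.** Multiplying a forecast by a positive number does not affect its margin, so assume $|\alpha|=1$. Since $\hat\sigma_i^2\le2$ and $|\zeta_i|\le\sqrt{2T}$,
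$$
\|w\|_1\ge\frac1{2P}\sum_i|\alpha^\top\zeta_i|\ge\frac1{2\sqrt{2T}}\,\alpha^\top\Big(\frac1P\sum_i\zeta_i\zeta_i^\top\Big)\alpha\ge c. \tag{13}
$$
For the last inequality, the summands are bounded and continuous in the window. Their average therefore converges uniformly on the compact set $\mathcal B(\delta_0)$ to the Gaussian kernel matrix, which is uniformly positive definite there.

Fix a $\tau^3$-net of $\mathcal B(\delta_0)$ in all $TK$ entries. Its size does not depend on $P$. For a net point $X^\circ$, put $V_i^\circ=V_i(X^\circ)$ if $R_i(X^\circ)>\tau/2$, and $V_i^\circ=0$ otherwise. Define
$$
\mathcal E(X^\circ,S)=\{(\beta^\top V_i^\circ)_{i\le P}:\beta\in\mathbb R^T\}+\{v\in\mathbb R^P:\operatorname{supp}v\subseteq S\}.
$$
When $S$ is an exceptional set, this subspace has dimension at most $T+nK$.

Let $X^\circ$ be the net point nearest to $X'$. If $R_i(X')>\tau$, then $R_i(X^\circ)>\tau/2$. The identity in (4), together with (11), gives
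$$
|V_i(X')-V_i^\circ|=\frac{T\,|\zeta_i(X')-\zeta_i(X^\circ)|}{P\,|\zeta_i(X')|\,|\zeta_i(X^\circ)|}\le\frac{C\tau^3}{P\tau^2}=\frac{C\tau}{P}.
$$
For the indices with $u_0<R_i(X')\le\tau$, use (12) and $|V_i^\circ|\le C/(P\tau)$. The coordinates in $S(X')$ can be matched exactly. Hence, for large $P$,
$$
\operatorname{dist}_{\ell^1}\big(w,\mathcal E(X^\circ,S(X'))\big)\le C\tau,
$$
with $C$ independent of $\tau$. By (13), we can fix $\tau$ so small that every $w/\|w\|_1$ is within $\varepsilon/2$ of its subspace.

**Step 4: Packing.** Suppose $m$ points are shattered with margin $\varepsilon$. By (9), the corresponding $2^m$ vectors $w/\|w\|_1$ are pairwise at least $2\varepsilon$ apart in $\ell^1$.

Those assigned to one subspace have approximants in that subspace of norm at most 2, pairwise at least $\varepsilon$ apart. A volume comparison allows at most $(1+4/\varepsilon)^{T+nK}$ such approximants. By Step 2 there are at most $C(P\delta^n)^K$ subspaces. Thus $2^m\le C(P\delta^n)^K$, which completes (a) and (b).

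**Step 5: Part (c).** For large $P$, the floor does not alter any $V_i$ with $R_i>\tau/2$. It can only reduce the norms of the others, and (13) still holds. It also ensures $|V_i|\le\sqrt T/(P\nu_P)$. The at most $nK$ exceptional coordinates therefore contribute $o(1)$ in $\ell^1$. So Step 3 holds with $S=\varnothing$, and Step 4 gives a bound independent of $P$.

Without standardization, $V_i=\zeta_i/P$, and (13) again holds. Take $V_i^\circ=V_i(X^\circ)$ and $S=\varnothing$. With probability tending to one,
$$
\sum_i|V_i(X')-V_i^\circ|\le\frac{\sqrt{2T}\,\tau^3}{P}\sum_i\|\omega_i\|_1\le C\tau^3,
$$
and Step 4 applies in the same way. ∎

### B.3 Queries in a Ball

Fix $\delta>0$, $\varepsilon<1$, an open ball of queries and an integer $m$. Choose $q_1,\dots,q_m$ in the ball with first coordinates linearly independent over $\mathbb Q$.

For each $a\in\{\pm1\}^m$, Kronecker's theorem gives a nonempty open set of pairs $(\omega,b)$ with $\|\omega\|_1>\pi/(2\delta)$ and $a_j\cos(\omega^\top q_j+b)>\varepsilon$ for all $j$. With probability tending to one, each of these $2^m$ sets contains a sampled feature.

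Such a feature has $d_i<\delta$. The construction in the proof of Theorem 4.1(b) then makes $z_i/\sqrt2$ a uniform limit of functions $f/\|f\|_\infty$ with $f\in\mathcal F(\delta)$. The $m$ points are therefore shattered with margin $\varepsilon$. Since $m$ was arbitrary, the capacity on the ball tends to infinity in probability. ∎
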